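# Exact Trade-offs Among Rate, Rounds, and Error in Multi-Processor Linear Inverse Problems with Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal with i.i.d. entries is measured by a noisy Gaussian linear system whose rows are divided among many processors. For every prior with a finite fourth moment, we find the smallest mean squared error (MSE) that any interactive protocol can reach with a given number of rounds and a given aggregate coding rate. The dimension grows first, and then the number of processors. The answer is the value of a scalar stochastic control problem. It is attained by a form of approximate message passing (AMP) in which the rate spent on each coordinate depends on what has been learned about that coordinate. The converse allows unlimited computation, and we extend it to unlimited interaction. The optimal combined cost of rounds and rate grows logarithmically in the inverse excess MSE, and we compute the constant. For every non-Gaussian prior, the optimal rate constant is strictly smaller than under uniform allocation.

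## I. Introduction

### A. Motivation

Suppose that $\mathbf x\in\mathbb R^N$ must be recovered from
$$\mathbf y=\mathbf A\mathbf x+\mathbf z,\qquad \mathbf A\in\mathbb R^{M\times N},\tag{1}$$
and that the rows of $(\mathbf A,\mathbf y)$ are held by $P$ nodes that report to a fusion center. AMP [3], [4] can be run in such a system with lossily compressed messages [2].

Zhu, Baron, and Beirami [1] asked for the best trade-off among the number of iterations $T$, the aggregate coding rate $R_{agg}$, and the MSE. They optimized the per-iteration rates of one algorithm, multi-processor AMP (MP-AMP), under a conjectured lossy state evolution (SE). Their optimal rates grow linearly with the iteration number, which gives a total cost of $O(\log^2(1/\Delta))$ for excess MSE (EMSE) $\Delta$.

This leaves open the trade-off of the estimation problem itself. A node could sample from its posterior, bin its messages, describe parts of its matrix, or favor some coordinates. We determine the trade-off when all such strategies are allowed.

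### B. Contribution and organization

Our first result (Section III) is a single-letter formula for the optimal MSE at every $(T,R_{agg})$. The dynamic program of [1] is replaced by a control problem for one coordinate, in which the price of information depends on the average progress of all coordinates.

Our second result (Section IV) solves this control problem at low EMSE. The optimal cost is $(c_b+o(1))\log(1/\Delta)$ with an explicit $c_b$. Our third result (Section V) gives the distortion-rate function when the number of rounds may grow arbitrarily with $N$ and $P$. Section VI shows that adaptive allocation can save an unbounded factor for sparse signals, and Section VII concludes. The longer proofs are in the appendices.

AMP is known to be optimal among first-order methods [6], [7] and, in related models, among low-degree polynomials [8], [9]. Those results restrict computation and do not count bits. Converses for general distributed estimation protocols [10]–[12] typically hold up to constant factors. Acharya et al. [13] show at that precision that interaction helps for sparse parameters. Exact rates are known for the Gaussian CEO problem [14], where the observation channels are memoryless and known to the decoder. In (1), each node's matrix is private and couples all coordinates.

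Our scheme combines ideas from sequential source coding [15], differential quantization [16], adaptive sensing [17], and channel simulation [18]. The sources of the ideas in the converse are given in the appendices.

## II. Background

### A. Centralized linear system and its scalar channel

In (1), $\mathbf A$, $\mathbf x$, and $\mathbf z$ are independent with i.i.d. entries. We take $A_{ij}\sim\mathcal N(0,1/M)$, $z_i\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, and $x_i\sim X$ with $\mathbb EX^4<\infty$ and $m_0=\operatorname{Var}X>0$. Let $M/N\to\kappa\in(0,\infty)$. Logarithms are natural, and rates are in nats. Put
$$S=\frac1{\sigma^2},\qquad F(m)=\frac1{\sigma^2+m/\kappa}.\tag{2}$$

Let $Y(\gamma)=\gamma X+B(\gamma)$, where $B$ is an independent Brownian motion. This is a Gaussian channel with signal-to-noise ratio (SNR) $\gamma$. Let $V(\gamma)=\operatorname{Var}(X\mid Y(\gamma))$ and $\operatorname{mmse}(\gamma)=\mathbb EV(\gamma)$.

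The process $V$ is positive and continuous, and $\mathbb E\sup V^2<\infty$ by Doob's inequality. The posterior mean is a martingale with quadratic variation $\int V^2$ [19]. Hence bounded, possibly randomized, stopping times $\lambda\le\lambda'$ satisfy
$$\mathbb EV(\lambda)-\mathbb EV(\lambda')=\mathbb E\int_\lambda^{\lambda'}V(\gamma)^2\,d\gamma.\tag{3}$$

The SE of Bayesian AMP iterates $m\mapsto\operatorname{mmse}(F(m))$ from $m_0$. Denote its limit by $m_\infty$, and let $\Gamma_\infty=F(m_\infty)$. Then $\operatorname{mmse}(F(m))<m$ on $(m_\infty,m_0]$. Outside the so-called hard phase, $m_\infty$ is the minimum MSE of (1) [20]. We measure the EMSE from $m_\infty$.

### B. Protocols for multi-processor systems

Node $p$ holds $n=M/P$ rows, denoted by $\mathsf D^p=(\mathbf A^p,\mathbf y^p)$.

**Definition 1 (Protocol).** In round $t=1,\dots,T$, each node $p$ sends a message $\mathsf u_t^p$ from a fixed finite alphabet $\mathcal U_t^p$, which may be a singleton. The message is any measurable function of $\mathsf D^p$, shared randomness, and the transcript $\Pi_{t-1}$ of all earlier rounds. The estimate $\hat{\mathbf x}$ is a function of $\Pi_T$ and the shared randomness. The aggregate rate is
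$$R_{agg}=\frac1{NP}\sum_{t,p}\log|\mathcal U_t^p|.$$

As in [1], broadcasts by the fusion center are free. Let $\mathrm{MSE}_{N,P}(T,R)$ be the infimum of $\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2/N$ over $T$-round protocols with $R_{agg}\le R$.

## III. Optimal Rates Using Stochastic Control

**Definition 2 (Policy).** A $T$-round policy is a sequence $0=\lambda_0\le\lambda_1\le\dots\le\lambda_T$, where $\lambda_t$ is a function of $Y(\lambda_1),\dots,Y(\lambda_{t-1})$ and an independent uniform seed $U$. Its errors and *ceilings* are the numbers
$$m_t=\mathbb EV(\lambda_t),\qquad \Gamma_t=F(m_{t-1}).$$
The policy is *admissible* if $\lambda_t<\Gamma_t$ almost surely for all $t$. Its *rate* is
$$\sum_{t=1}^T\frac12\,\mathbb E\log\frac{\Gamma_t-\lambda_{t-1}}{\Gamma_t-\lambda_t}.\tag{4}$$
Let $\mathcal D_T(R)$ be the infimum of $m_T$ over admissible policies of rate at most $R$, and let $\mathcal D_\infty(R)=\inf_T\mathcal D_T(R)$.

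The interpretation is as follows. In round $t$, the nodes jointly observe each coordinate at SNR $\Gamma_t$, while the fusion center has reached only $\lambda_{t-1}$. The part that a node has not yet described has variance $(\Gamma_t-\lambda_{t-1})/P$. The summand in (4) is the Gaussian rate needed to reduce this variance to $(\Gamma_t-\lambda_t)/P$. Note that raising a ceiling lowers the rate.

**Theorem 1 (Exact trade-off).** For all $T\ge1$ and $R>0$,
$$\lim_{P\to\infty}\liminf_{N\to\infty}\mathrm{MSE}_{N,P}(T,R)=\lim_{P\to\infty}\limsup_{N\to\infty}\mathrm{MSE}_{N,P}(T,R)=\mathcal D_T(R).$$
Moreover, for every $\varepsilon>0$, the largest probability with which such a protocol attains $\|\hat{\mathbf x}-\mathbf x\|^2/N\le\mathcal D_T(R)-\varepsilon$ vanishes in the same limit.

Achievability is proved in Appendix A, and it does not assume the lossy SE of [1]. The converse is proved in Appendices B–D. We will also use the following facts about policies.

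**Lemma 1.**

1. Admissible policies satisfy $\Gamma_t<\Gamma_\infty$ and $m_t>m_\infty$.
2. If $m_T\le m_\infty+\Delta$, then the rate is at least $(\frac12-o(1))\log(1/\Delta)$ as $\Delta\to0$, uniformly in $T$. In particular, $\mathcal D_\infty(R)>m_\infty$.
3. The functions $\mathcal D_T$, $1\le T\le\infty$, are continuous.

*Proof.* Part 1 follows from (3) by induction.

For part 2, telescoping shows that the rate equals
$$\frac12\mathbb E\log\frac{\Gamma_1}{\Gamma_T-\lambda_T}+\frac12\sum_{t<T}\mathbb E\log\Big(1+\frac{\Gamma_{t+1}-\Gamma_t}{\Gamma_t-\lambda_t}\Big).\tag{5}$$
Let $w_\delta>0$ be the minimum of $V^2$ on $[\Gamma_\infty-\delta,\Gamma_\infty]$. By (3),
$$m_t-m_\infty\ge\mathbb E[w_\delta\min(\Gamma_\infty-\lambda_t,\delta)].\tag{6}$$
Thus $(\Gamma_\infty-\lambda_T)/\Delta$ is bounded in probability. The first term of (5) is therefore at least $(\frac12-o(1))\log(1/\Delta)$, and the other terms are nonnegative.

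For part 3, lower the rate of a policy by $\varepsilon$ by cancelling its final rounds, the earliest of them only with a suitable probability. Round $t$ has rate at least $\mathbb E(\lambda_t-\lambda_{t-1})/(2S)$, so $\mathbb E\lambda_T$ falls by at most $2S\varepsilon$. By (3) and the integrability of $\sup V^2$, the increase in $m_T$ vanishes with $\varepsilon$, uniformly over policies and over $T$. ∎

## IV. Properties of Optimal Policies

### A. Intuition

By (3), extra SNR on a coordinate is worth the square of its posterior variance. By (4), its price is inversely proportional to the distance from the ceiling. Uncertain coordinates should therefore stay near the ceiling, while well-estimated ones can lag behind and buy their SNR later at a lower price. Near the fixed point, all distances shrink geometrically, so the rate per round can stay constant.

### B. Optimal cost at low EMSE

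Define
$$W=\frac{\Gamma_\infty^2V(\Gamma_\infty)^2}{\kappa},\qquad\theta=\mathbb EW,\qquad\theta_0=(\mathbb E\sqrt W)^2=\frac{\Gamma_\infty^2m_\infty^2}{\kappa}.$$
Here $\theta$ is the slope of SE at its fixed point, as in [1]. Following [1], we charge $b\ge0$ per round, and set
$$C_b(\Delta)=\inf\{bT+R:\ \mathcal D_T(R)\le m_\infty+\Delta\}.$$

**Theorem 2 (Optimal combined cost).** If $\theta<1$, then $C_b(\Delta)/\log(1/\Delta)\to c_b$ as $\Delta\to0$, where
$$c_b=\frac12+\inf_u\frac{b+\frac12\mathbb E\log(1+1/u)}{\log\dfrac{1+\mathbb E[Wu]}{\theta+\mathbb E[Wu]}}.\tag{7}$$
The infimum is over positive random variables $u$, jointly distributed with $W$, such that $\mathbb E[Wu]<\infty$. In particular,
$$c_0=\frac12\Big(1+\frac{\theta_0}{1-\theta}\Big).\tag{8}$$
For *uniform* policies, meaning those with deterministic $\lambda_t$, the same holds with $u$ restricted to constants and with $\theta$ in place of $\theta_0$.

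The proof appears in Appendix E.

**Remark 1.** We have $\theta_0<\theta$ unless $V(\Gamma_\infty)$ is constant. This variance is the second derivative of $y\mapsto\log\mathbb Ee^{yX-\Gamma_\infty X^2/2}$ at $Y(\Gamma_\infty)$, so it is constant only for Gaussian $X$. Hence uniform allocation has a strictly suboptimal rate constant for every non-Gaussian prior.

## V. Achievable Performance Region

Theorem 1 gives the Pareto surface sought in [1], now over all protocols: $(T,R,D)$ is asymptotically achievable exactly when $D\ge\mathcal D_T(R)$. It does not cover protocols whose number of rounds grows with the system, such as those that adapt after every bit. We treat these next.

**Definition 3.** Distortion $D$ is *achievable at rate $R$ with unlimited interaction* if there are protocols with $R_{agg}\le R$, and with any numbers of rounds $T(N,P)$, such that
$$\lim_{P\to\infty}\limsup_{N\to\infty}\Pr\{\|\hat{\mathbf x}-\mathbf x\|^2>ND\}=0.$$

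**Theorem 3 (Interactive distortion-rate function).** For $R>0$, the infimum of the distortions achievable at rate $R$ with unlimited interaction is $\mathcal D_\infty(R)$.

The proof appears in Appendix F. It follows that (8) is the optimal constant regardless of the number of rounds. It also follows from Lemma 1 that no finite rate reaches $m_\infty$, even in the hard phase, where a centralized estimator does strictly better.

## VI. Case Study: Sparse Signals

Let $X\sim\mathrm{Bernoulli}(\rho)$, $\kappa=1$, and $S=32\log(1/\rho)$, and let $\rho\to0$. All ceilings are then $(1-o(1))S$.

The posterior mean at SNR $\lambda$ has second moment at most $\rho^2e^\lambda/(1-\rho)$. A uniform policy with $m_T\le\rho/2$ therefore needs $\lambda_T\ge\log(1/\rho)-O(1)$. Its rate is at least $\lambda_T/(2S)\ge1/64-o(1)$, for any $T$.

Now take $\lambda_1=\sqrt S$, and continue to $\lambda_2=S/2$ only if $Y(\lambda_1)>\lambda_1/2$. A vanishing fraction of the coordinates continues, so the rate tends to zero. Estimate $X=1$ when the coordinate continues and $Y(\lambda_2)>\lambda_2/2$. The MSE is at most $\rho e^{-\sqrt S/8}+e^{-S/16}=o(\rho)$. Two adaptive rounds thus beat any number of uniform rounds by an unbounded factor in rate.

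## VII. Conclusion

For large systems with many processors, the trade-off among rate, rounds, and MSE reduces to the scalar problem of Definition 2, and adaptively coded AMP attains it. Our results assume a Gaussian matrix, positive noise, and a free downlink, and they take $N\to\infty$ before $P\to\infty$. They do not give the exact trade-off at fixed $P$.

## Appendix

### A. Achievability in Theorem 1

Fix an admissible policy of rate less than $R$, and fix $\varepsilon>0$. For all large $P$, we construct protocols whose error is at most $m_T+\varepsilon$ as $N\to\infty$, both in probability and in mean. This suffices by Lemma 1.

**State evolution.** We use the matrix-valued SE of [5, Theorem 1 and Section 3.5], with past iterates stacked into the state, in the following form. Let $\boldsymbol\xi_i$ be i.i.d. side information with finite moments, independent of the data. Let the functions $\eta_t$ be smooth with bounded derivatives. Starting from $x_{1,i}=\mathbb EX$, iterate
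$$\mathbf r_t^p=\mathbf y^p-\mathbf A^p\mathbf x_t+\frac1\kappa\sum_{s<t}\mathbb E\Big[\frac{\partial\eta_{t-1}}{\partial f_s^p}\Big]\mathbf r_s^p,\qquad \mathbf f_t^p=\frac{\mathbf x_t}P+(\mathbf A^p)^\top\mathbf r_t^p,$$
$$x_{t+1,i}=\eta_t\big((f_{s,i}^p)_{s\le t,\,p\le P},\boldsymbol\xi_i\big).$$
Then coordinate averages of pseudo-Lipschitz functions of order two converge to expectations in a scalar model, where the expectation above is also taken. In that model, $f_t^p=X/P+Z_t^p$ and $X_{t+1}=\eta_t((f_s^p),\boldsymbol\xi)$. The $Z^p$ are independent centered Gaussian vectors, independent of $(X,\boldsymbol\xi)$, with
$$\mathbb EZ_s^pZ_t^p=\frac1P\Big(\sigma^2+\frac1\kappa\mathbb E(X-X_s)(X-X_t)\Big).\tag{9}$$

**An analog scheme.** For each coordinate, let node $p$ publish $e_t^p=\psi_t^p+\xi_t^p$ in round $t$, with fresh standard Gaussian noise $\xi_t^p$. Here $\psi_t^p$ is a function of $f_t^p$ and the public past $\mathcal P_{t-1}=(U,(e_s^{p'})_{s<t,\,p'\le P})$. The estimate $X_{t+1}$ is a function of $\mathcal P_t$. Given a function $w_t\ge1$ of $\mathcal P_{t-1}$, assign the message the price
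$$\varrho_t^p=\tfrac12\mathbb E\big[\log w_t+(1+(\psi_t^p)^2)/w_t-1\big].$$

We choose these functions using public variables $\hat h_t^p$, with $\hat h_0^p=0$. Run the policy with $\sum_p\hat h_t^p$ in the role of $Y(\lambda_t)$. With $d_t=\Gamma_t-\lambda_t$, $d_t'=\Gamma_t-\lambda_{t-1}$, and $l_t=\lambda_t-\lambda_{t-1}$, set
$$\psi_t^p=\sqrt{\frac{Pl_t}{d_td_t'}}\,(\Gamma_tf_t^p-\hat h_{t-1}^p),\qquad \hat h_t^p=\hat h_{t-1}^p+\sqrt{\frac{d_tl_t}{Pd_t'}}\,e_t^p,$$
and let $w_t=d_t'/d_t$ and $X_{t+1}=\mathbb E[X\mid\mathcal P_t]$.

Write $\mathsf N(d)=\mathcal N(dX/P,d/P)$. We claim that $X_{t+1}$ has MSE $m_t$, and that given $(X,\mathcal P_t)$ the variables $\Gamma_tf_t^p-\hat h_t^p$ are i.i.d. $\mathsf N(d_t)$.

Assume this for all earlier rounds. Then $\mathbb E(X-X_s)(X-X_t)=m_{t-1}$ for $s\le t$, so (9) gives $\operatorname{Cov}(\Gamma_sZ_s^p,\Gamma_tZ_t^p)=\Gamma_s/P$. Thus $\Gamma_sZ_s^p$ has independent increments, and given $(X,\mathcal P_{t-1})$ the variables $\Gamma_tf_t^p-\hat h_{t-1}^p$ are i.i.d. $\mathsf N(d_t')$.

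A covariance computation now shows that $\hat h_t^p-\hat h_{t-1}^p\sim\mathsf N(l_t)$, and that $\Gamma_tf_t^p-\hat h_t^p\sim\mathsf N(d_t)$ is conditionally independent of $e_t^p$. So $\sum_p\hat h_t^p$ evolves as $Y(\lambda_t)$ does, and together with $\lambda_t$ it is sufficient for $X$. This proves the claim. It also gives
$$\varrho_t^p=\tfrac12\mathbb E\log(d_t'/d_t)+\mathbb E[l_tX^2]/(2P),$$
so $P^{-1}\sum_{t,p}\varrho_t^p<R$ for large $P$.

**Smoothing.** Replace the maps $X_{T+1},(\psi_T,w_T),X_T,\dots,(\psi_1,w_1)$, in this order, by bounded smooth maps with bounded derivatives. Approximate $X_{t+1}$ in $L^2$. Approximate $(\psi_t,w_t)$ in probability, first by truncation and then by smoothing, so that its price converges by dominated convergence.

At each replacement, the earlier variables are unchanged and all later maps are bounded and continuous. By induction through (9), the later covariances, the later prices, and the final MSE change arbitrarily little. SE applies to the resulting scheme.

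**Digital messages.** Node $p$ must convey a sample of $\mathcal N(\boldsymbol\psi,\mathbf I_N)$. All parties know the law $\mathcal N(0,\operatorname{diag}\mathbf w)$ and can draw a shared i.i.d. sequence from it. Let $L$ be the likelihood ratio of the first law to the second. By SE, a sample of the first law has $\log L=N(\varrho_t^p+o(1))$ in probability.

The node accepts each shared sample with probability $\min(1,Le^{-N(\varrho_t^p+\delta)})$ and sends the first accepted index. With probability tending to one, this index is at most $e^{N(\varrho_t^p+2\delta)}$. The accepted sample has the desired law up to a total variation error that vanishes in probability. Taking $\delta$ small gives $R_{agg}\le R$. Convergence in mean follows because the estimates are bounded. ∎

### B. The ceiling at one node

From now on, protocols are deterministic, since the best value of the shared randomness can be fixed. Deleting silent rounds gives $T=O(NP)$. Constants $C$ depend on neither $N$ nor $P$. Let $\mathcal B=\{\mathbf v:\|\mathbf v\|^2\le(\mathbb EX^2+1)N\}$.

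Each event $\{\Pi_t=\pi\}$ is a rectangle $\bigcap_p\{\mathsf D^p\in\mathcal R^p(\pi)\}$. Hence the $\mathsf D^p$ are independent given $(\mathbf x,\Pi_t)$.

The next lemma limits how well a node can align anything it communicates with its own noise. The limit is set by the best guess of $\mathbf x$ in a short public list. The proof adapts low-entropy decompositions of measures [21], Subag's use of many nearly orthogonal replicas [22], and quiet planting [23].

**Lemma 2.** There are $\varepsilon_P\to0$ and $N_0(P)$ such that the following holds for $N\ge N_0(P)$ and every protocol with $R_{agg}\le R$. There are lists $\{0\}\subset\mathcal L_0\subset\mathcal L_1\subset\dots\subset\mathcal B$, with $\mathcal L_t$ determined by $\Pi_t$ and $|\mathcal L_t|\le e^{CN/\sqrt P}$. For all $p,t$ and every function $\mathbf q(\mathbf x,\Pi_{t-1},\mathsf u_t^p)$ with $\|\mathbf q\|\le1$,
$$\Pr\Big\{\mathbf x\in\mathcal B,\ S\langle\mathbf A^p\mathbf q,\mathbf z^p\rangle>\sqrt{nF\big(\operatorname{dist}(\mathbf x,\mathcal L_{t-1})^2/N\big)}\,\|\mathbf A^p\mathbf q\|+\varepsilon_P\sqrt n\Big\}\le e^{-N^{1/4}}.$$

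*Proof.* Fix $p$ and $t$, and drop the superscript $p$. Let $\mathsf G$ be the Gaussian law of $\mathbf A$.

**Step 1: the lists.** Let $\nu$ be a finite measure with bounded support, and let $\mathbf v$ maximize $\int e^{-a\|\mathbf x-\mathbf v\|^2}d\nu$. Comparing $\mathbf v$ with $\mathbf v+\boldsymbol\xi/(2a)$ shows that the probability measure $\nu'\propto e^{-a\|\mathbf x-\mathbf v\|^2}\nu$ satisfies
$$\int e^{\langle\boldsymbol\xi,\mathbf x-\mathbf v\rangle}d\nu'\le e^{\|\boldsymbol\xi\|^2/(4a)}\quad\text{for all }\boldsymbol\xi.\tag{10}$$
In particular, $\nu'$ has mean $\mathbf v$ and covariance at most $\mathbf I/(2a)$.

For a value $\pi$ of $\Pi_{t-1}$, let
$$\nu_\pi(E)=\Pr\{\mathbf x\in E\cap\mathcal B,\ \mathsf D^{p'}\in\mathcal R^{p'}(\pi)\text{ for all }p'\ne p\}.$$
Apply the construction to $\nu_\pi$ with $a=P^{-1/2}$, subtract $e^{-a\|\mathbf x-\mathbf v\|^2}\nu_\pi$, and repeat on the remainder. This gives $\nu_\pi=\sum_jc_{\pi j}\nu_{\pi j}$, where $\nu_{\pi j}$ satisfies (10) with a center $\mathbf v_{\pi j}\in\mathcal B$.

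Given $(\mathbf x,\Pi_{t-1})$, draw a component index $J$ according to this decomposition. Each subtraction removes a fraction at least $e^{-CN/\sqrt P}$ of the mass at every point. So on $\{\mathbf x\in\mathcal B\}$ we have $J\le Ne^{CN/\sqrt P}$, except with probability $e^{-N}$. Let $\mathcal L_{t-1}$ consist of $0$ and the centers with such indices, for all nodes and all rounds up to $t$.

Let $\varphi$ be the density of $\mathbf z$. The joint law of $(\mathbf x,\mathsf D,\Pi_{t-1},J)$ on $\{\mathbf x\in\mathcal B\}$ is
$$c_{\pi j}\mathbb 1\{\mathsf D\in\mathcal R^p(\pi)\}\,\varphi(\mathbf y-\mathbf A\mathbf x)\,\nu_{\pi j}(d\mathbf x)\,d\mathbf y\,\mathsf G(d\mathbf A).$$
Given the other three variables, $\mathbf x$ thus has the Gibbs law $g_{\mathsf D}=Z^{-1}\varphi(\mathbf y-\mathbf A\mathbf x)\nu_{\pi j}$. For fixed $\mathsf D$, the compatible $c_{\pi j}$ sum to at most one, since the rectangles are disjoint. Integrating over $\mathbf y$ gives $\Pr\{Z<e^{-C'n},\|\mathbf y\|^2\le Cn\}\le e^{-n}$ for a suitable $C'$.

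**Step 2: reduction.** Since $F$ is Lipschitz, it suffices to consider finitely many values $m$ of the normalized squared distance. Fix $m$ and $\varepsilon>0$. We show that for large $P$, and then large $N$, the event
$$\mathcal E=\Big\{\mathbf x\in\mathcal B,\ \|\mathbf x-\mathbf v_{\Pi_{t-1}J}\|^2\ge Nm,\ S\langle\mathbf A\mathbf q,\mathbf z\rangle>\sqrt{nF(m)}\|\mathbf A\mathbf q\|+\varepsilon\sqrt n\Big\}$$
has probability at most $e^{-2N^{1/4}}$. Suppose that this fails for arbitrarily large $N$. Until the end of the proof, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ at fixed $P$.

Add to $\mathcal E$ the conditions $\|\mathbf A\|\le C$, $\|\mathbf y\|^2\le Cn$, $Z\ge e^{-Cn}$, $J\le e^{CN}$, and $\|\mathbf z\|^2\le n\sigma^2+N^{3/4}$. This loses probability at most $e^{-c\sqrt N}$.

With probability at least $e^{-o(N)}$, we then have $g_{\mathsf D}(\mathcal E)\ge e^{-o(N)}$. In that case, condition $g_{\mathsf D}$ on $\mathcal E$ and apply (10) to the vector $(\mathbf x,\sqrt N\mathbf q)$ with $a=N^{-1/4}$, selecting the maximizer measurably. We obtain a law $\mu_{\mathsf D}$ supported on $\mathcal E$ with $d\mu_{\mathsf D}/dg_{\mathsf D}\le e^{o(N)}$.

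Next condition on the values of $\Pi_{t-1}$, $\mathsf u_t$, and $J$. Condition also on unit balls, from a fixed cover, that contain:

- the $\mu_{\mathsf D}$-mean of $\mathbf x$, with center $\mathbf v$;
- the $\mu_{\mathsf D}$-mean of $\sqrt N\mathbf q$, with center $\sqrt N\bar{\mathbf q}$;
- the quantities $\mathbf A^\top\mathbf r$ and $\|\mathbf r\|$, where $\mathbf r=\mathbf y-\mathbf A\mathbf v$.

Some choice has probability at least $e^{-O(N\log N)}$. From here on, $\mathsf D$ has the corresponding conditional law, and $\mathbf x\sim\mu_{\mathsf D}$.

Let $\nu$ be the selected component and $\mathbf v_*$ its center. Let $\bar\nu$ be the marginal law of $\mathbf x$, and let $I=I(\mathbf x;\mathsf D)$. Then
$$\mathrm{KL}(\operatorname{law}\mathbf A\,\|\,\mathsf G)=O(N\log N),\quad \frac{d\bar\nu}{d\nu}\le e^{Cn},\quad I\le Cn,\quad\|\mathbf v-\mathbf v_*\|^2\le Cn\sqrt P.\tag{11}$$
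The last bound follows from the second, (10), and Jensen's inequality.

Put $\mathbf u=\mathbf x-\mathbf v$ and $\mathbf w=\sqrt N(\mathbf q-\bar{\mathbf q})$. Both are now functions of $\mathbf x$ alone, with norms at most $C\sqrt N$. Given $\mathsf D$, their means have norm at most one, and their second-moment matrices are at most $2N^{1/4}\mathbf I$.

**Step 3: replicas.** Draw $k=\lceil\sqrt N\rceil$ copies of $\mathbf x$, independent given $\mathsf D$. Let $\mathbf U$ have the copies of $\mathbf u$ as columns, and let $\mathbf O$ be the off-diagonal part of $\mathbf U^\top\mathbf U$. Then $\mathbb E\|\mathbf O\|_F^2\le Ck^2N^{5/4}$, so the nuclear norm satisfies $(\mathbb E\|\mathbf O\|_*^2)^{1/2}=k\,o(N)$.

If $\mathbf Q$ projects onto the range of $\mathbf U$, the polar decomposition gives, for every matrix $\mathbf B$,
$$\|\mathbf B\mathbf U\|_F^2\le CN\|\mathbf B\mathbf Q\|_F^2+\|\mathbf B\|^2\|\mathbf O\|_*.\tag{12}$$
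The same facts hold for copies of $\mathbf w$, and for copies of $\mathbf u$ drawn independently under $\bar\nu$.

The mutual information between $\mathbf A$ and the replicas is at most $kI$. By the Donsker–Varadhan inequality, any function $\Phi$ of both satisfies
$$\mathbb E\Phi\le kI+O(N\log N)+\mathbb E\log\int e^\Phi\,\mathsf G(d\mathbf A).$$
For $\Phi=-\frac{S'}2\|\mathbf A\mathbf U\|_F^2$ with fixed $S'>0$, the logarithm equals $-\frac n2\log\det(\mathbf I+S'\mathbf U^\top\mathbf U/M)$. Removing $\mathbf O$ changes the log-determinant by at most $S'\|\mathbf O\|_*/M$. Hence
$$I+\frac{S'}2\mathbb E\|\mathbf A\mathbf u\|^2\ge\frac n2\mathbb E\log\Big(1+\frac{S'\|\mathbf u\|^2}M\Big)-o(N).\tag{13}$$
Now take $\Phi=\frac M4\|\mathbf A\mathbf Q\|_F^2$, with $\mathbf Q$ built from the copies of $\mathbf w$. The logarithm is at most $nk$, so (11) and (12) give
$$\mathbb E\|\mathbf A\mathbf w\|^2\le Cn.\tag{14}$$

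**Step 4: a competitor to the Gibbs law.** We show that (13) is nearly tight at $S'=S$:
$$I+\frac S2\mathbb E\|\mathbf A\mathbf u\|^2\le\frac n2\mathbb E\log\Big(1+\frac{S\|\mathbf u\|^2}M\Big)+CnP^{-1/4}.\tag{15}$$

Let $\mathbf U'$ have $k$ independent columns distributed as $\mathbf u$, and let $\mathbf u'$ be the first column. Given $\mathbf U'$, draw $\mathbf A'$ from $\mathsf G$ tilted by $e^{-S\|\mathbf A'\mathbf U'\|_F^2/2}$. Put $\mathbf H=\sqrt{S/M}\,\mathbf U'$. The rows of $\mathbf A'$ are then i.i.d. $\mathcal N(0,(\mathbf I+\mathbf H\mathbf H^\top)^{-1}/M)$, and
$$\mathbb E\,\mathrm{KL}(\operatorname{law}(\mathbf A'\mid\mathbf U')\,\|\,\mathsf G)+\frac{kS}2\mathbb E\|\mathbf A'\mathbf u'\|^2=\frac n2\mathbb E\log\det(\mathbf I+\mathbf H^\top\mathbf H).$$
The first term is at least $kI(\mathbf u';\mathbf A')$, because the columns are independent. Hadamard's inequality gives
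$$I(\mathbf u';\mathbf A')+\frac S2\mathbb E\|\mathbf A'\mathbf u'\|^2\le\frac n2\mathbb E\log\Big(1+\frac{S\|\mathbf u\|^2}M\Big).\tag{16}$$

We next show that the marginal law of $\mathbf A'$ is close to $\mathsf G$. With an independent copy $\tilde{\mathbf H}$, Gaussian integration gives
$$1+\chi^2(\operatorname{law}\mathbf A'\,\|\,\mathsf G)=\mathbb E\left[\left(\frac{\det(\mathbf I+\tilde{\mathbf H}^\top\tilde{\mathbf H})}{\det(\mathbf I+\tilde{\mathbf H}^\top(\mathbf I+\mathbf H\mathbf H^\top)^{-1}\tilde{\mathbf H})}\right)^{n/2}\right].$$
Let $\mathbf Q$ project onto the range of $\mathbf H$. Since $(\mathbf I+\mathbf H\mathbf H^\top)^{-1}\succeq\mathbf I-\mathbf Q$, the ratio is at most $\exp\|\mathbf Q\tilde{\mathbf H}\|_F^2$. Therefore
$$1+\chi^2\le\sup_{\operatorname{rank}\mathbf Q\le k}\Big(\int e^{S\|\mathbf Q\mathbf u\|^2/(2P)}d\bar\nu\Big)^k.$$
Averaging (10) over $\boldsymbol\xi\sim\mathcal N(0,\mathbf Q/\sqrt P)$ gives $\int e^{\|\mathbf Q(\mathbf x-\mathbf v_*)\|^2/(2\sqrt P)}d\nu\le2^{k/2}$. By (11) and Jensen's inequality, the integral in the last display is at most $e^{Cn/\sqrt P}$ for large $P$. Thus $\mathrm{KL}(\operatorname{law}\mathbf A'\,\|\,\mathsf G)\le Ckn/\sqrt P$.

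Talagrand's inequality [24] states that $W_2^2(\cdot,\mathsf G)\le\frac2M\mathrm{KL}(\cdot\,\|\,\mathsf G)$. So $\mathbf A$ and $\mathbf A'$ can be coupled with $\mathbb E\|\mathbf A-\mathbf A'\|_F^2\le Ckn/(M\sqrt P)$. Extend the coupling so that $\mathbf U',\mathbf A',\mathbf A,\mathsf D$ form a Markov chain in this order.

The columns of $\mathbf U'$ are exchangeable given the two matrices, and $\mathbb E\|\mathbf A-\mathbf A'\|^4\le C$. So (12) gives $\mathbb E\|(\mathbf A-\mathbf A')\mathbf u'\|^2\le Cn/\sqrt P$. Hence (16) remains true, up to $CnP^{-1/4}$, with $I(\mathbf u';\mathsf D)$ and $\mathbb E\|\mathbf A\mathbf u'\|^2$ on the left.

For each $\mathsf D$, the law $g_{\mathsf D}$ minimizes $\mathrm{KL}(\mu\|\nu)+\frac S2\int\|\mathbf y-\mathbf A\mathbf x\|^2d\mu$. The law $\mu_{\mathsf D}$ exceeds the minimum by $\mathrm{KL}(\mu_{\mathsf D}\|g_{\mathsf D})=o(N)$. Compare $\mu_{\mathsf D}$ with the law of $\mathbf v+\mathbf u'$ given $\mathsf D$, and average over $\mathsf D$.

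Both laws have marginal $\bar\nu$, so their entropy terms differ by $I-I(\mathbf u';\mathsf D)$. In $\|\mathbf r-\mathbf A\mathbf u\|^2$ and $\|\mathbf r-\mathbf A\mathbf u'\|^2$, the cross terms have mean $O(\sqrt N)$, because $\mathbf A^\top\mathbf r$ lies in a fixed unit ball. This proves (15).

**Step 5: conclusion.** Write $\delta_P$ for quantities that vanish as $P\to\infty$. By (11), $\|\mathbf u\|^2/M\ge m/\kappa-\delta_P$. Subtract (15) from (13) with $S'=S+P^{-1/8}$, and use $\log\frac{1+S'w}{1+Sw}\ge\frac{(S'-S)w}{1+S'w}$. We get
$$\mathbb E\|\mathbf A\mathbf u\|^2\ge n\big(\sigma^2-\sigma^4F(m)-\delta_P\big).$$
This is a one-sided version of the relation between measurement and signal errors in [20].

Since $\mathbf z=\mathbf r-\mathbf A\mathbf u$, we have $\|\mathbf r\|^2=\mathbb E\|\mathbf z\|^2-\mathbb E\|\mathbf A\mathbf u\|^2+O(\sqrt N)$. Therefore $\mathbb E\|\mathbf A\mathbf u\|^2\le Cn$ and $S^2\|\mathbf r\|^2\le n(F(m)+\delta_P)$. Finally,
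$$\mathbb E\langle\mathbf A\mathbf q,\mathbf z\rangle=\mathbb E\langle\mathbf A\mathbf q,\mathbf r\rangle-\mathbb E\langle\mathbf A\bar{\mathbf q},\mathbf A\mathbf u\rangle-N^{-1/2}\mathbb E\langle\mathbf A\mathbf w,\mathbf A\mathbf u\rangle.$$
The second term is $O(1)$. By (14), the third is at most $C\sqrt{n/P}$ in absolute value. Hence
$$S\,\mathbb E\langle\mathbf A\mathbf q,\mathbf z\rangle\le\sqrt{nF(m)}\,\mathbb E\|\mathbf A\mathbf q\|+\delta_P\sqrt n.$$
For large $P$, this contradicts the fact that $\mu_{\mathsf D}$ is supported on $\mathcal E$. ∎

### C. Scores, rates, and a change of measure

Take any sequence of protocols with $R_{agg}\le R$, $P\to\infty$, and $N\ge N_0(P)$, enlarging $N_0$ as needed. Limits are along this sequence, and are in probability unless stated otherwise. Add the projection of $\hat{\mathbf x}$ onto $\mathcal B$ to $\mathcal L_T$.

**List errors.** Let
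$$d(\mathbf x,\mathbf v)=\sum_i\min\{(x_i-v_i)^2,P^{1/8}\},\qquad\omega_t=\min_{\mathbf v\in\mathcal L_t}d(\mathbf x,\mathbf v)/N.$$
Then $\omega_t$ is nonincreasing in $t$, and $\omega_T\le\|\hat{\mathbf x}-\mathbf x\|^2/N$ when $\mathbf x\in\mathcal B$.

Draw $\mathbf v_t\in\mathcal L_t$ with probability proportional to $\exp(-P^{-1/4}d(\mathbf x,\mathbf v))$. This is the exponential mechanism [25]. By the bound on the list size, simultaneously for all $t$,
$$d(\mathbf x,\mathbf v_t)/N\le\omega_t+o(1).\tag{17}$$
Changing one entry of $\mathbf x$ changes each selection probability by a factor $1+o(1)$.

**Scores.** Let $\mathcal H_t$ be generated by $\mathbf x$, $\Pi_t$, and an independent seed used for auxiliary draws. Let $\mathcal H_{T+1}$ also contain all the data. Define
$$\mathbf G^p=S(\mathbf A^p)^\top\mathbf z^p,\qquad\mathbf s_t^p=\mathbb E[\mathbf G^p\mid\mathcal H_t],\qquad\Lambda_{t,i}=\sum_{t'\le t}\sum_p\operatorname{Var}(s_{t',i}^p\mid\mathcal H_{t'-1}).$$
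The sum $\mathbf s_t=\sum_p\mathbf s_t^p$ is the score of the transcript, as in [12]. By the rectangle property, $\mathbf s_t^p$ is a function of $(\mathbf x,\Pi_{t-1},\mathsf u_t^p)$, and the increments of different nodes are independent given $\mathcal H_{t-1}$.

We have $\mathbb E(G_i^p)^2=S/P$ and $\mathbb E(G_i^p)^4\le C/P^2$. Conditional independence and Burkholder's inequality then give, for every stopping time $\tau$,
$$\mathbb E\Big(\sum_p(s_{\tau,i}^p)^2-\Lambda_{\tau,i}\Big)^2+\mathbb E\Big(\sum_ps_{\tau,i}^p(G_i^p-s_{\tau,i}^p)\Big)^2+\sum_{t,p}\mathbb E(s_{t,i}^p-s_{t-1,i}^p)^4\le\frac CP.\tag{18}$$
In particular, $\Lambda_{T+1,i}\to S$.

Fix $K$ and stopping times $0=\tau_0<\tau_1\le\dots\le\tau_K\le T$. In the next two lemmas, the subscript $k$ on $\mathbf s$, $\Lambda$, $\omega$, and $\mathbf v$ stands for $\tau_k$. Let $\hat\Gamma_k=F(\omega_{\tau_k-1})$.

**Lemma 3 (Rate).** Fix $\varepsilon>0$. Let $\bar\Lambda_{k,i}=\min(\Lambda_{k,i},\hat\Gamma_k)$, with $\bar\Lambda_{0,i}=0$. Let $d_{k,i}=\hat\Gamma_k+\varepsilon-\bar\Lambda_{k,i}$ and $d'_{k,i}=\hat\Gamma_k+\varepsilon-\bar\Lambda_{k-1,i}$. Then
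$$\frac1N\sum_{i,k}\frac12\log\frac{d'_{k,i}}{d_{k,i}}\le R+o(1).$$

*Proof.* Put $\gamma_k=\hat\Gamma_k+\varepsilon$ and $\gamma_0=0$. For node $p$, let $Q_k$ be the span of the coordinatewise quotients $\mathbf s_j^p/\mathbf d_j$ and $\mathbf s_{j-1}^p/\mathbf d_j'$, $j\le k$.

For fixed values of the stopping times, $Q_k$ is a function of $(\mathbf x,\Pi_{\tau_k-1},\mathsf u_{\tau_k}^p)$. Apply Lemma 2 to a $1/P$-net of its unit ball, with a union bound over $p$ and the polynomially many values of the stopping times. With $\tilde{\mathbf z}=S\mathbf z^p/\sqrt n$, we obtain, uniformly in $p$,
$$\langle\mathbf A^p\mathbf q,\tilde{\mathbf z}\rangle\le\sqrt{\gamma_k}\,\|\mathbf A^p\mathbf q\|+o(1)\|\mathbf q\|\quad\text{for }\mathbf q\in Q_k.\tag{19}$$

We claim that there are orthonormal $\mathbf e_1^p,\dots,\mathbf e_K^p\in\mathbb R^n$ such that $\mathbf r_k^p=\sum_{j\le k}\sqrt{\gamma_j-\gamma_{j-1}}\,\mathbf e_j^p$ satisfies
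$$|\langle\mathbf A^p\mathbf q,\tilde{\mathbf z}-\mathbf r_k^p\rangle|\le o(1)\|\mathbf q\|\quad\text{for }\mathbf q\in Q_k.\tag{20}$$
This is a statement about bounded matrices and vectors in dimension at most $3K+1$. By compactness, it suffices to prove it with both error terms equal to zero.

In that case, the projection $\mathbf z_k$ of $\tilde{\mathbf z}$ onto $\mathbf A^pQ_k$ has $\|\mathbf z_k\|^2\le\gamma_k$. Embed $\mathbf A^pQ_K$ isometrically in $L^2[0,\infty)\oplus\mathbb R^{2K}$ by sending $\mathbf z_k$ to $\mathbb 1_{[0,\|\mathbf z_k\|^2]}$, and the orthogonal complement of these vectors into the second summand. Then $\mathbf r_k=\mathbb 1_{[0,\gamma_k]}$ has the required increments, and $\mathbf r_k-\mathbf z_k\perp\mathbf A^pQ_k$. Mapping back isometrically into $\mathbb R^n$ proves the claim.

We may take the frames from a fixed $1/P$-net of orthonormal frames. There are then $e^{CN\log P}$ choices for all nodes together. Let $\mathbf h_k^p=\sqrt n(\mathbf A^p)^\top\mathbf r_k^p$, and define
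$$\ell=\frac P2\sum_{i,k}\Big[\log\frac{d'_{k,i}}{d_{k,i}}-\frac{\sum_p(h_{k,i}^p-s_{k,i}^p)^2}{d_{k,i}}+\frac{\sum_p(h_{k,i}^p-s_{k-1,i}^p)^2}{d'_{k,i}}\Big].$$

Fix $\mathbf x$ and candidate values of the transcript, stopping times, and frames, and let $\mathbf A$ have its unconditional law. The sequences $(\sqrt Ph_{k,i}^p)_k$ are then independent Brownian motions sampled at the times $\gamma_k$. The variable $e^\ell$ is a product of ratios of Gaussian densities, with $d_1'=\gamma_1$ and $d_k'=d_{k-1}+\gamma_k-\gamma_{k-1}$. Integrating out $h_1,h_2,\dots$ in order therefore gives $\mathbb Ee^\ell=1$.

There are at most $e^{NPR}$ transcripts. By a union bound, the realized value satisfies $\ell\le NP(R+o(1))$.

It remains to evaluate $\ell$. For fixed frames, the vectors $\mathbf g_i^p=(\sqrt M[(\mathbf A^p)^\top\mathbf e_j^p]_i)_{j\le K}$ are independent standard Gaussians, and
$$\mathbb E\exp\Big(c\sqrt P\,\Big\|\frac1P\sum_p\mathbf g_i^p(\mathbf g_i^p)^\top-\mathbf I\Big\|\Big)\le C.$$
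Since $\sqrt P\gg\log P$, a union bound over the frames alone gives $N^{-1}\sum_i|\sum_p(h_{k,i}^p)^2-\gamma_k|=o(1)$.

By (20), $\mathbf h_k^p$ can be replaced by $\mathbf G^p$ in the cross terms of $\ell/(NP)$. The error is $o(\sqrt n/N)\sum_{p,k}\|\mathbf s_k^p\|=o(1)$. Now (18) gives
$$\frac\ell{NP}=\frac1{2N}\sum_{i,k}\Big[\log\frac{d'_{k,i}}{d_{k,i}}+\frac{\Lambda_{k,i}-\bar\Lambda_{k,i}}{d_{k,i}}-\frac{\Lambda_{k-1,i}-\bar\Lambda_{k-1,i}}{d'_{k,i}}\Big]+o(1).$$
The last two terms have a nonnegative sum over $k$, because $d_k'\ge d_{k-1}$. ∎

The next lemma is a form of Le Cam's third lemma [26]. Let $i$ be uniform, and let $X$ be an independent sample from the prior. Let $\mathbf x'$ be $\mathbf x$ with $x_i$ replaced by $X$. Put $G=\sum_pG_i^p$ and $\zeta=(\omega_k,\hat\Gamma_k,\Lambda_{k,i},v_{k,i})_k$. These variables are tight.

**Lemma 4 (Change of measure).** Suppose that the conditional probabilities of the realized $(\tau_k)$, given $(\mathbf x',\Pi_T)$ and given $(\mathbf x,\Pi_T)$, have ratio tending to one. Suppose also that $(x_i,G,\zeta)$ converges in law to $(X^\circ,G,\zeta)$. Tilt the limit law of $(X,X^\circ,G,\zeta)$ by
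$$\exp\big((X-X^\circ)G-(X-X^\circ)^2S/2\big).\tag{21}$$
Then $(X,\zeta)$ under the tilted law is distributed as $(X^\circ,\zeta)$ under the original limit law.

*Proof.* By (18), we may replace $\Lambda_{k,i}$ in $\zeta$ by $\sum_p(s_{k,i}^p)^2$. Let $u=X-x_i$, and let $\mathbf a_i^p$ be column $i$ of $\mathbf A^p$. The likelihood ratio of $\mathsf D^p$ under $\mathbf x'$ and $\mathbf x$ is
$$L_p=\exp(uG_i^p-u^2S\|\mathbf a_i^p\|^2/2).$$
Tilting by $\prod_pL_p$ and by the likelihood ratio of the auxiliary draws exchanges the roles of $\mathbf x$ and $\mathbf x'$. The total ratio has mean one and converges in law to (21), which also has mean one. It is therefore uniformly integrable.

It remains to show that $\zeta$ changes by $o(1)$ when it is evaluated at $\mathbf x'$ with the same transcript and draws. This is clear for $\omega$ and $\hat\Gamma$. The score at $\mathbf x'$ is
$$\frac{\mathbb E[L_p(G_i^p-uS\|\mathbf a_i^p\|^2)\mid\mathcal H_{\tau_k},i,X]}{\mathbb E[L_p\mid\mathcal H_{\tau_k},i,X]}.$$
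By tightness, we may assume that $u$ is bounded, so that $\mathbb E(L_p-1)^4\le C/P^2$. Then the denominators tend to one uniformly in $p$, and each numerator is within $C/P$ of $s_{k,i}^p$ in $L^2$. The sum of squares over $p$ therefore changes by $o(1)$. ∎

### D. Converse in Theorem 1

Take $K=T$ and $\tau_k=k$. For $t\le T+1$ and real $\xi$, let
$$Z_i=e^{\mathrm i\xi(s_{t,i}-s_{t-1,i})}-e^{-\xi^2(\Lambda_{t,i}-\Lambda_{t-1,i})/2}.$$
We first show that for all $\mathcal H_{t-1}$-measurable $\phi_i$ with $|\phi_i|\le1$,
$$\mathbb E\Big|\frac1N\sum_i\phi_iZ_i\Big|^2\to0.\tag{22}$$

Given $\mathcal H_{t-1}$, the increment $\mathbf s_t-\mathbf s_{t-1}$ is a sum of $P$ independent centered vectors. Let $\boldsymbol\Sigma$ be its conditional covariance. By Lindeberg replacement, the conditional characteristic function of two coordinates differs from the Gaussian one by a term of mean $O(P^{-1/2})$. Up to such a term, $|\mathbb E[Z_i\bar Z_j\mid\mathcal H_{t-1}]|\le\xi^2|\Sigma_{ij}|$.

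Moreover, $0\preceq\boldsymbol\Sigma\preceq\mathbb E[\sum_p\mathbf G^p(\mathbf G^p)^\top\mid\mathcal H_{t-1}]$. So
$$\mathbb E\|\boldsymbol\Sigma\|_F^2\le\sum_{i,j}\mathbb E\Big(\sum_pG_i^pG_j^p\Big)^2\le CN+CN^2/P,$$
which proves (22).

Pass to a subsequence along which $(x_i,(\omega_t,s_{t,i},\Lambda_{t,i},v_{t,i})_t)$, with $i$ uniform, converges in law to $(X^\circ,(\omega_t,s_t,\lambda_t,v_t)_t)$. Here $s_{T+1}=G$ and $\lambda_{T+1}=S$.

The average in (22) may be multiplied by any bounded function of the whole vector $\omega=(\omega_0,\dots,\omega_T)$. Hence, given
$$\mathcal G_{t-1}=\sigma(X^\circ,\omega,s_{\le t-1},v_{\le t-1},\lambda_{\le t}),$$
the increment $s_t-s_{t-1}$ has law $\mathcal N(0,\lambda_t-\lambda_{t-1})$.

Adjoin $X$ and tilt by (21). The tilt factors over $t$ into Gaussian likelihood ratios, so under the tilted law:

- $X$ has the prior law and is independent of $\mathcal G_0$.
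- Given $(X,\mathcal G_{t-1})$, the increment of $Y_t=s_t+\lambda_tX^\circ$ is $\mathcal N((\lambda_t-\lambda_{t-1})X,\lambda_t-\lambda_{t-1})$.
- The law of $(v_t,\lambda_{t+1})$ given $(X,\mathcal G_{t-1},Y_t)$ does not depend on $X$.

Thus, conditionally on $\omega$, the sequence $(\lambda_t)_{t\le T}$ is a policy, with $X^\circ$ and all randomization absorbed into $U$. Also, $v_t$ is an estimator available to that policy after round $t$. Let $m_t(\omega)$ denote the errors of this policy.

Test (17) and Lemma 3 against nonnegative continuous functions of $\omega$ with compact support, and apply Lemma 4. Almost surely, we obtain
$$m_t(\omega)\le\mathbb E[(X-v_t)^2\mid\omega]\le\omega_t,\qquad\sum_t\tfrac12\mathbb E[\log(d_t'/d_t)\mid\omega]\le R.$$
Let $\varepsilon\downarrow0$ in the second bound. If $\lambda_{t-1}<\hat\Gamma_t\le\lambda_t$, then the $t$-th term diverges. By induction, $\lambda_t<\hat\Gamma_t$ almost surely for all $t$. By Fatou's lemma, (4) evaluated with the ceilings $\hat\Gamma_t$ is at most $R$.

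The true ceilings of the policy are $F(m_{t-1}(\omega))\ge F(\omega_{t-1})=\hat\Gamma_t$. So the policy is admissible with rate at most $R$, and
$$\omega_T\ge m_T(\omega)\ge\mathcal D_T(R)\quad\text{almost surely.}$$
This holds for every subsequential limit, so $\Pr\{\|\hat{\mathbf x}-\mathbf x\|^2/N\le\mathcal D_T(R)-\varepsilon\}\to0$ for every $\varepsilon>0$. Since the protocols and the dimensions $N\ge N_0(P)$ were arbitrary, both converse claims follow. ∎

### E. Proof of Theorem 2

Let $g_t=\Gamma_\infty-\Gamma_t$ and $e_t=\Gamma_\infty-\lambda_t$. By (2),
$$g_{t+1}=\Gamma_\infty\Gamma_{t+1}(m_t-m_\infty)/\kappa.\tag{23}$$

**Lower bound.** Take an admissible policy with $m_T\le m_\infty+2\Delta$, and fix a small $\delta$. Let $W_\delta=\Gamma_\infty(\Gamma_\infty-\delta)w_\delta/\kappa$. Let $c_b^\delta$ be (7) with $W_\delta$ and $\mathbb EW_\delta$ in place of $W$ and $\theta$.

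For $t<T$ with $g_{t+1}<g_t\le\delta/2$, define $u>0$ by $\min(e_t,\delta)=g_t+(g_t-g_{t+1})u$. By (6) and (23),
$$\frac{g_t}{g_{t+1}}\le\frac{1+\mathbb E[W_\delta u]}{\mathbb EW_\delta+\mathbb E[W_\delta u]}.$$
The $t$-th expectation in the sum in (5) is at least $\mathbb E\log(1+1/u)-2(g_t-g_{t+1})/\delta$. So this term and the charge $b$ together contribute at least
$$(c_b^\delta-\tfrac12)\log(g_t/g_{t+1})-(g_t-g_{t+1})/\delta.$$

By (6) and (23), the first $g_t$ that is at most $\delta/2$ is bounded below by a constant depending on $\delta$, and $g_T=O(\Delta)$. Sum over $t$, and bound the first term of (5) as in Lemma 1. This gives $\liminf C_b(\Delta)/\log(1/\Delta)\ge c_b^\delta$.

As $\delta\to0$, we have $W_\delta\uparrow W$. For $b=0$, the computation at the end of this proof applies to $W_\delta$ and shows $c_0^\delta\to c_0$. For $b>0$, near-optimal $u$ have bounded $\mathbb E[W_\delta u]$. Replace such a $u$ by $1$ on $\{W_\delta<(1-\varepsilon)W\}$. The numerator of (7) grows by $o(1)$, and the new $\mathbb E[Wu]$ is at most the old $\mathbb E[W_\delta u]/(1-\varepsilon)+o(1)$. Letting $\varepsilon\to0$ gives $\liminf_{\delta\to0}c_b^\delta\ge c_b$.

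**Upper bound.** By Jensen's inequality, truncation, and approximation, we may take $u$ to be a continuous function of $W$ bounded away from $0$ and $\infty$. Choose $\beta<1$ slightly larger than $(\theta+\mathbb E[Wu])/(1+\mathbb E[Wu])$.

Evaluate $u$ at $\Gamma_\infty^2V(\Gamma_\infty-\delta)^2/\kappa$, and put $k=1+(1-\beta)u$. Let $W^\delta$ be the maximum of $\Gamma_\infty^2V^2/\kappa$ on $[\Gamma_\infty-\delta,\Gamma_\infty]$. For small $\delta$, dominated convergence gives $\mathbb E[W^\delta k]\le\beta$.

A uniform policy reaches $\Gamma_\infty-\delta$ at finite cost, since $F(\operatorname{mmse}(\lambda))-\lambda$ is bounded away from zero on $[0,\Gamma_\infty-\delta]$. In the $j$-th round after that, set $e_j=\delta\min(1,k\beta^j)$. By (3) and (23),
$$g_j\le\mathbb E[W^\delta e_{j-1}]\le\delta\beta^j<e_j.$$
So the policy is admissible, and each round has finite rate. For large $j$, the rate of round $j$ is at most
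$$\frac12\mathbb E\log\frac{k/\beta-1}{k-1}=\frac12\log\frac1\beta+\frac12\mathbb E\log\Big(1+\frac1u\Big).$$
The EMSE is $O(\beta^j)$, so $\log(1/\Delta)/\log(1/\beta)+O(1)$ rounds suffice. Letting $\delta\to0$ and optimizing over $\beta$ and $u$ proves (7).

**The case $b=0$.** Put $a=\mathbb E[Wu]$. By the Cauchy–Schwarz inequality,
$$\mathbb E\log\Big(1+\frac1u\Big)\ge\mathbb E\frac1{1+u}\ge\frac{\theta_0}{\theta+a}\ge\frac{\theta_0}{1-\theta}\log\frac{1+a}{\theta+a}.$$
The choice $u=L/\sqrt W$ makes the ratio of the two sides tend to one as $L\to\infty$. This proves (8).

For uniform policies, $u$ is constant in both bounds. Then $1/(1+u)=\theta/(\theta+a)$, so $\theta$ replaces $\theta_0$, and the bound is approached as $u\to\infty$. ∎

### F. Proof of Theorem 3

Achievability follows from Appendix A. For the converse, let $D$ be achievable. It suffices to prove $\mathcal D_\infty(R)\le D$ when $m_\infty<D<m_0$. Larger $D$ are trivial, and smaller $D$ are then excluded by Lemma 1. Choose a sequence as in Appendix C along which $\Pr\{\omega_T>D\}\to0$.

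**Checkpoints.** Fix a small $\delta$ with $S/\delta$ an integer. Let $\mu_k=m_0-k\delta$, and let $K$ be the largest index with $\mu_K\ge D+\delta$.

We choose the stopping times by a noisy threshold rule, as in the sparse vector technique [25]. To obtain $\tau_k$, scan $t=\max(\tau_{k-1},1),\dots,T$ and stop at $t$ with probability
$$p_t=\big(1+e^{\sqrt N(\omega_t-\mu_k)}\big)^{-1},$$
stopping at $T$ in any case.

Hoeffding's inequality at a fixed clipping level, with a union bound over $\mathcal L_0$, gives $\omega_0\ge m_0-o(1)$. Since $T=O(NP)$, it follows that
$$\omega_{\tau_k}\le\mu_k+o(1),\qquad\hat\Gamma_k\le F(\mu_k)+o(1).$$

Changing one entry of $\mathbf x$ changes each $\sqrt N\omega_t$ by at most $P^{1/8}/\sqrt N=o(1)$. The log-probability of $(\tau_k)$ therefore changes by $o(1)(K+\sum p_t)$. The sum is over the scanned times and has mean at most $K$. Thus Lemma 4 applies.

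**The limit.** Reveal the messages of each round one node at a time, and do the same for the data in round $T+1$. Then $s_{\cdot,i}$ is a martingale whose predictable variation equals $\Lambda_{t,i}$ at the end of round $t$. Extend it by $\lceil2SP\rceil$ independent steps $\pm P^{-1/2}$. Let $\varsigma_j$ be the first time at which the variation reaches $j\delta$.

By (18), the fourth moments of the steps have vanishing sum. The martingale central limit theorem [27, Corollary 3.1] then shows that, given the past at $\varsigma_j$, the increment up to $\varsigma_{j+1}$ is asymptotically $\mathcal N(0,\delta)$. The value at $\varsigma_{S/\delta}$ is $G+o(1)$, because $\Lambda_{T+1,i}\to S$.

Let $\lambda_k^+=\delta\min\{j:\varsigma_j\ge\tau_k\}$. The event $\{\lambda_k^+\le j\delta\}$ is determined at time $\varsigma_j$, and on this event so is $v_{\tau_k,i}$.

Pass to a subsequential limit, let $\lambda_k$ be the limit of $\Lambda_{\tau_k,i}$, and tilt by (21). As in Appendix D, the limiting walk plus $j\delta X^\circ$ has the law of $Y(j\delta)$, and the $\lambda_k^+$ are randomized stopping times for it. Also $\lambda_k\le\lambda_k^+\le\lambda_k+\delta$. From (17) and Lemmas 3 and 4, we get
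$$\mathbb EV(\lambda_k^+)\le\mu_k,\qquad\lambda_k<F(\mu_k),\qquad\sum_k\mathbb E\int_{\lambda_{k-1}}^{\lambda_k}\frac{d\gamma}{2(F(\mu_k)-\gamma)}\le R.$$
If $\delta<\gamma\le\lambda_k^+$, then $\gamma-\delta\in(\lambda_{k'-1},\lambda_{k'}]$ for some $k'\le k$. Shifting the variable of integration therefore gives
$$\sum_k\mathbb E\int_{\lambda_{k-1}^+}^{\lambda_k^+}\frac{d\gamma}{2(F(\mu_k)+\delta-\gamma)}\le R+C\delta.\tag{24}$$

**An admissible policy.** The ceilings in (24) are slightly higher than the errors justify. We close this gap by letting a few coordinates run ahead. Since $D>m_\infty$, there is $c\in(0,F(m_0))$, independent of $\delta$, with $\operatorname{mmse}(F(\mu)-c)\le\mu-c$ for all $\mu\in[D,m_0]$.

Declare a coordinate a *pilot* with probability $\eta$. Stage $k=1,\dots,K$ begins with one round in which the pilots advance to $F(\mu_{k-1})-c$. In the next $S/\delta$ rounds, the other coordinates advance from $\lambda_{k-1}^+$ to $\lambda_k^+$ in steps of $\delta$. Each step is decided before it is observed, so this is a policy.

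For $\delta\le c$, the MSE at the start of stage $k$ is at most $\mu_{k-1}$. The pilots therefore stay at least $c$ below the ceiling, and their total rate is at most $\eta S/(2c)$.

After the pilot round, the MSE is at most $\mu_{k-1}-\eta c$. If $\delta$ is small compared with $\eta$, the ceiling is then at least $F(\mu_k)+\delta$ for the rest of the stage. So the policy is admissible, and (24) bounds the rate of the other coordinates. Hence
$$\mathcal D_\infty\big(R+C\delta+\eta S/(2c)\big)\le\mu_K\le D+2\delta.$$
Letting $\delta\to0$ and then $\eta\to0$, and using Lemma 1, completes the proof. ∎
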